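# Latent-IMH with Truncated Conjugate Gradients: Sharp Invertibility Thresholds and an Exact Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Latent-IMH sampler for Bayesian linear inverse problems when its approximate operator consists of $k$ steps of conjugate gradients (CG). This operator is nonlinear in the right-hand side, and we ask whether it is a valid change of variables. We show that it is always onto. It is one-to-one for all matrices of condition number $\kappa$ exactly when $k=1$, or $k$ is even and $\kappa\le2$, or $k$ is odd and $\kappa\le1+8^{1/k}$. Its topological degree is always one, so a signed Jacobian yields consistent posterior estimates at every condition number. For well-conditioned log-concave priors in dimension $d$, the resulting sampler rarely rejects once the relative residual is below $d^{-1/2}$, up to powers of $k$ and logarithms. This exponent is optimal. If the Jacobian is omitted, the chain can accept almost every proposal while its total variation error tends to one.

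## 1 INTRODUCTION

Consider the recovery of $x\in\mathbb R^d$, with prior density $p$, from

$$
u=Fx,\qquad y=Ou+e,\qquad F=V_x^\top L^{-1}B. \tag{1}
$$

The noise $e$ has density $q$, the matrix $F$ is square and invertible, and solves with $L$ are expensive. We take $L$ symmetric positive definite, for instance a shifted graph Laplacian. With $A=OF$, the posterior is $\pi(x|y)\propto q(y-Ax)p(x)$.

Latent-IMH (Chen and Biros, 2026a) pushes the prior through a cheap approximation $\widetilde F$, conditions on $y$, and maps back with $F^{-1}$. The result is the proposal of an independence Metropolis–Hastings (IMH) chain. If $\widetilde F$ is linear and invertible, its determinant cancels and the acceptance ratio involves only values of $p$.

Chen and Biros name truncated Krylov solvers as a source of approximate operators, and they use preconditioned CG in one experiment. Their analysis, however, is for linear $\widetilde F$, whereas CG computes its coefficients from the right-hand side. This raises three questions. Can every $x$ be proposed? Does a CG iterate determine its right-hand side? What is the correct acceptance ratio?

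The closest earlier work is that of Gratton et al. (2014), who computed the Jacobian matrix of a CG iterate and bounded its norm. Their results are local, and we know of no study of global invertibility. Probabilistic iterative methods push distributions through linear solvers, with a theory centered on affine iterations (Cockayne et al., 2021; Hegde et al., 2026). Gilavert et al. (2015) correct truncated CG by an accept–reject step for Gaussian targets, in a construction that needs no derivative of the solver. Transport-map MCMC uses maps that are invertible by design (Parno and Marzouk, 2018). Chen and Biros (2026b) meet a nonconstant Jacobian for a Gauss–Newton correction and neglect it in their implementation.

We also borrow two general ideas. Counting preimages with the sign of a Jacobian is classical in gauge theory (Hirschfeld, 1979) and on Wiener space (Üstünel and Zakai, 2000). Carrying signs through a Markov chain follows Lyne et al. (2015).

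**We make three contributions.** ➊ We give a version of Latent-IMH for truncated CG that is exact without invertibility (Section 2). ➋ We determine, for every $k$, the sharp condition number up to which CG is invertible (Section 3). ➌ We find how accurate CG must be for the sampler to be efficient, for any spectrum and any likelihood, and we show that omitting the Jacobian causes errors that the acceptance rate does not reveal (Section 4).

## 2 PROBLEM SETTING AND METHODS

### 2.1 Problem setting

We assume that $p$ and $q$ are positive and that $q$ is bounded. Let $u_k(b)$ be the $k$-th CG iterate for $Lu=b$, started at zero, in exact arithmetic, with $k\ge1$. Define

$$
\widetilde F(z)=V_x^\top u_k(Bz),\qquad T=F^{-1}\circ\widetilde F,\qquad \epsilon=\sup_{z\neq0}\frac{\|z-T(z)\|}{\|z\|}.
$$

The Latent-IMH proposal can be written as

$$
z\sim\nu_y,\qquad \nu_y(z)\propto q\big(y-AT(z)\big)\,p(z),\qquad x=T(z). \tag{2}
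$$

Since $AT=O\widetilde F$, the distribution $\nu_y$ is the approximate posterior. Like Chen and Biros, we assume that it can be sampled.

A preconditioner $GG^\top$ is absorbed by replacing $(L,B,V_x)$ with $(G^{-1}LG^{-\top},G^{-1}B,G^{-1}V_x)$. After this replacement and a scaling, the eigenvalues $\lambda_i$ of $L$ lie in $[1,\kappa]$.

We call $B=I$ the **square case**. Any invertible $B$ reduces to it by a linear change of the parameter. In this case

$$
T(z)=Lu_k(z)=z-r(z),
$$

where $r$ is the CG residual.

We recall some standard facts. In an orthonormal eigenbasis, let $m_b=\sum_i b_i^2\delta_{\lambda_i}$. The *grade* of $b$ is the number of atoms of $m_b$.

- The residual minimizes $\|L^{-1/2}R(L)b\|$ over polynomials $R$ of degree at most $k$ with $R(0)=1$. It vanishes if the grade is at most $k$.
- If the grade is at least $k$, the minimizer $R=R_b$ is characterized by
$$
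\int Rh\,dm_b=0\qquad\text{whenever }\deg h<k. \tag{3}
$$
- In that case $R(\lambda)=\prod_{j=1}^k(1-\lambda/\theta_j)$ with $1\le\theta_1<\dots<\theta_k\le\kappa$. The outer inequalities are strict if the grade exceeds $k$.

In particular, $r(b)\perp b$ and $\|R_b(L)\|\le\kappa^k$.

Formula (4) below is due to Gratton et al. (2014).

**Lemma 2.1.** *The map $r$ is continuous, and it is smooth near each $z$ of grade at least $k$. At such a point, put $R=R_z(L)$, $K=[z,Lz,\dots,L^{k-1}z]$ and $\Pi=LK(K^\top LK)^{-1}K^\top$. Then*

$$
Dr=(I-2\Pi)R. \tag{4}
$$

*If $I-R$ is invertible, then*

$$
\det(I-Dr)=\det(I-R)\,\frac{\det H}{\det (K^\top LK)},\qquad H=K^\top L(I+R)(I-R)^{-1}K. \tag{5}
$$

The first factor in (5) needs only $R_z$ and the eigenvalues of $L$, which can be computed offline. The $k\times k$ matrix $H$ needs products with $L$ and the single vector $(I-R)^{-1}z$.

### 2.2 Signed independence Metropolis–Hastings

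Let $J=\det DT$, and define

$$
w_0(z)=\frac{p(T(z))}{p(z)},\qquad w(z)=J(z)\,w_0(z).
$$

**Algorithm 1 (Signed-IMH).**

1. Draw $z_1\sim\nu_y$.
2. Given $z_j$, draw $z'\sim\nu_y$. Set $z_{j+1}=z'$ with probability $\min\{1,|w(z')|/|w(z_j)|\}$, and otherwise set $z_{j+1}=z_j$.
3. Output the points $x_j=T(z_j)$ and the signs $s_j=\operatorname{sign}J(z_j)$.

We call the same chain with $w_0$ in place of $w$, and with no signs, **Plain-IMH**. It applies the rule for linear operators without change.

**Theorem 2.2.** *Assume either the square case, with any $\kappa$ and $k$, or the general case with $\epsilon<1$. Then $T$ is onto. For every integrable $f$,*

$$
\int f(T(z))\,J(z)\,dz=\int f(x)\,dx, \tag{6}
$$

*and the left side converges absolutely. Consequently, for every $\varphi\in L^1(\pi(\cdot|y))$, Signed-IMH satisfies*

$$
\frac{\sum_{j\le n}s_j\varphi(x_j)}{\sum_{j\le n}s_j}\longrightarrow\int\varphi(x)\,\pi(x|y)\,dx\qquad\text{almost surely.}
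$$

**Remark (stopping by tolerance).** It matters that $k$ is fixed. Take $L=\operatorname{diag}(1,4)$ and stop when the relative residual is at most $3/5$. For $z=(s,1)$, the relative residual after one step is $3|s|/(s^2+4)$. So CG stops after one step if $|s|\le1$ or $|s|\ge4$, and then $x_1/x_2=s/4$. Otherwise it takes two steps and $x=z$. The cone $1/4<|x_1/x_2|<1$ is never proposed, and no acceptance rule can repair this.

## 3 INVERTIBILITY OF TRUNCATED CG

We now determine when negative signs can occur. From here on we work in the square case. Set

$$
\kappa_k=\begin{cases}\infty,&k=1,\\ 2,&k\text{ even},\\ 1+8^{1/k},&k\ge3\text{ odd}.\end{cases}
$$

**Theorem 3.1.**

1. *If $\kappa\le\kappa_k$, then $b\mapsto u_k(b)$ is a homeomorphism of $\mathbb R^d$, and $J>0$ almost everywhere.*
2. *For every $\kappa>\kappa_k$, there is a matrix of order $k+1$ and condition number $\kappa$ for which each vector in a nonempty open set is the $k$-th CG iterate of at least three right-hand sides.*

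Thus two steps are invertible up to $\kappa=2$, three steps up to $\kappa=3$, and four steps again only up to $\kappa=2$. Below the threshold, Algorithm 1 is an ordinary IMH sampler for the posterior.

For $\kappa<2$, formula (4) makes $r$ a contraction in the $L^{-1}$-norm, so invertibility follows as for residual networks (Behrmann et al., 2019). The theorem says that this argument is sharp for every even $k$ and for no odd $k$.

**The constants.** In the extremal examples, $k$ eigenvalues cluster at $1$ and one equals $\kappa$. Informally, $T$ then acts on a rescaled last coordinate by

$$
\xi\mapsto\xi-(1-\kappa)^k\frac{\xi}{1+\xi^2}.
$$

The slope of $\xi/(1+\xi^2)$ ranges over $[-1/8,1]$, which explains both thresholds. Most of the proof shows that no other spectrum does worse.

Above the threshold, we can still control the preimages.

**Proposition 3.2.** *Suppose that $L$ has at least $k$ distinct eigenvalues. Almost every $x$ has at most $(2d)^k$ preimages under $T$. At most one of them satisfies $\|R_z(L)\|<1$. If it exists, its residual polynomial minimizes*

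$$
\Phi_x(R)=\sum_i\frac{x_i^2}{\lambda_i}\left(\frac1{1-R(\lambda_i)}+\log\big(1-R(\lambda_i)\big)\right),
$$

*which is strictly convex on $\{R:\deg R\le k,\ R(0)=1,\ \|R(L)\|<1\}$.*

## 4 PLAIN-IMH VS. SIGNED-IMH

A signed estimator is useful only if negative signs are rare. We show that they are, with no assumption on how the eigenvalues are distributed.

**Assumption 4.1.** The prior $p=e^{-U}$ has mean zero, $U\in C^2$, and $mI\preceq\nabla^2U\preceq\beta mI$ for some $m>0$.

**Theorem 4.2.** *Let Assumption 4.1 hold, let $\delta\in(0,1/2)$, and put $t=\lceil k\log(4\kappa d/\delta)\rceil$. There is $c_\beta>0$, with $1/c_\beta$ bounded by a polynomial in $\beta$, such that*

$$
\epsilon\sqrt d\le c_\beta\,\delta/t^4\qquad\Longrightarrow\qquad \mathbb E_{z\sim p}|w(z)-1|\le\delta. \tag{7}
$$

*In that case, let $\mu_y\propto|w|\nu_y$ be the invariant law of Signed-IMH. For every $O$ and $q$, with $y$ drawn from the exact model,*

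$$
\mathbb E_y\|\mu_y-\nu_y\|_{\rm TV}\le\delta,\qquad \mathbb E_y\,\mu_y(J<0)\le\delta,
$$

*and the expected stationary rejection rate is at most $2\delta$.*

The bounds do not depend on the noise level or the number of observations. The robustness that motivates Latent-IMH therefore survives the nonlinearity.

For $\kappa>1$, let $\alpha=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. The classical CG estimate gives $\epsilon\le2\sqrt\kappa\,e^{-\alpha k}$. So for fixed $\kappa,\beta,\delta$ and large $d$, it suffices to take $k\sim\gamma\alpha^{-1}\log d$ with any $\gamma>1/2$. The next result describes what happens below this value.

**Theorem 4.3.** *Fix $\kappa>1$ and $\gamma\in(1/4,1/2)$. Let $L=I+\frac{\kappa-1}{4}\Delta$, where $\Delta$ is the graph Laplacian of the cycle on $d$ vertices, and let $k\sim\gamma\alpha^{-1}\log d$. Let $p=\mathcal N(0,I)$ and $q=\mathcal N(0,\sigma^2I)$, with $\sigma$ fixed and with $\|A\|_F$ and $\|y\|$ bounded. Then $\epsilon\le d^{-\gamma+o(1)}$, and as $d\to\infty$:*

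1. *The stationary acceptance rate of Plain-IMH tends to one.*
2. *The proposal law of $x$ and the stationary law of $x$ under Plain-IMH both have total variation distance $1-o(1)$ from the posterior.*

By (6), the conclusion of (7) implies $\|T_\#p-p\|_{\rm TV}\le\delta/2$. Taking $A=0$ in Theorem 4.3 therefore shows that $\sqrt d$ in (7) cannot be replaced by a smaller power of $d$.

The failure comes from Galerkin orthogonality. Since $r\perp z$, we have $w_0=e^{-\|r\|^2/2}$, so the term of first order in $r$ is absent. The remaining term is nearly constant, because CG residuals concentrate in high dimension (compare Paquette and Trogdon, 2023). The correction that is needed lies in the omitted Jacobian.

## 5 CONCLUSIONS

With a fixed number of steps, CG is a surjective change of variables of degree one, although it can fold at condition numbers just above two. Including its signed Jacobian makes Latent-IMH exact. A high acceptance rate is not evidence that the Jacobian can be dropped.

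**Limitations.** Our results are theoretical and assume exact arithmetic. Sections 3 and 4 treat the square case, and $\beta$ refers to the prior of the preconditioned right-hand side. Formula (5) needs the spectrum and one additional solve per proposal. Freezing the CG coefficients, or fitting a normalizing flow to the latent prior, gives a different proposal that avoids this cost. Theorem 4.3 does not apply to those variants, and it makes no claim about the experiments of Chen and Biros. The error it exhibits is in a quadratic statistic and need not affect posterior means.

# APPENDIX

## APPENDIX OUTLINE

- Appendix A proves the Jacobian formula and the exactness of Signed-IMH.
- Appendix B proves the invertibility thresholds and counts preimages.
- Appendix C proves the two theorems that compare the samplers.

Throughout, $P=L^{-1/2}\Pi L^{1/2}$ is the orthogonal projector onto the range of $L^{1/2}K$. In the square case, (4) gives

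$$
J=\det\big(I-(I-2P)R_z(L)\big). \tag{8}
$$

## A PROOFS OF SECTION 2

### A.1 Proof of Lemma 2.1

If the grade is at least $k$, then $K$ has full column rank and $r=z-LKc$ with $c=(K^\top LK)^{-1}K^\top z$. This is a smooth rational function of $z$.

If $z_0$ has smaller grade, choose $R^0$ of degree at most $k$ with $R^0(0)=1$ and $R^0(L)z_0=0$. Then $\|L^{-1/2}r(z)\|\le\|L^{-1/2}R^0(L)z\|\to0$ as $z\to z_0$. This proves continuity.

Differentiating $r=R_z(L)z$ and (3) gives

$$
\dot r=R\dot z-LK\dot c,\qquad K^\top(R\dot z+\dot r)=0.
$$

Hence $K^\top LK\dot c=2K^\top R\dot z$, which is (4). Sylvester's determinant identity now gives

$$
\det(I-R+2\Pi R)=\det(I-R)\det\big(I_k+2(K^\top LK)^{-1}K^\top R(I-R)^{-1}LK\big).
$$

This is (5). ∎

### A.2 Proof of Theorem 2.2

Consider the homotopy $T_s(z)=(1-s)z+sT(z)$ for $s\in[0,1]$. In the square case, $r\perp z$ gives $\|T_s(z)\|\ge\|z\|$. In the general case, $\|T_s(z)\|\ge(1-\epsilon)\|z\|$. So $T$ is proper and has Brouwer degree one. In particular, it is onto.

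Let $\Sigma$ be the algebraic set on which $Bz$ has grade less than $k$. The map $T$ is the identity on $\Sigma$, so (6) is trivial if $\Sigma=\mathbb R^d$. Otherwise $\Sigma$ is a null set and $T$ is smooth outside it. By Sard's theorem, almost every $x$ is a regular value outside $\Sigma$. Its fiber is finite, and

$$
\sum_{z:\,T(z)=x}\operatorname{sign}J(z)=1. \tag{9}
$$

The map $T$ is semialgebraic, so its finite fibers have uniformly bounded cardinality (Bochnak et al., 1998). The area formula then shows that $|f\circ T||J|$ is integrable. Together with (9), it gives (6).

Almost everywhere, $J$ equals a rational function, which is not identically zero by (6). Thus $\mu_y\propto|w|\nu_y$ is a probability measure equivalent to $\nu_y$, with density proportional to $\pi(T(z)|y)|J(z)|$. Algorithm 1 is an irreducible IMH chain with this target, so the ergodic theorem applies (Tierney, 1994). The ratio of averages converges to

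$$
\frac{\int\varphi(T(z))\,\pi(T(z)|y)J(z)\,dz}{\int\pi(T(z)|y)J(z)\,dz}.
$$

Applying (6) to both integrals completes the proof. ∎

## B PROOFS OF SECTION 3

### B.1 Supporting lemmas

We first describe measures with $k+1$ atoms. For nodes $0<\tau_0<\dots<\tau_k$, let

$$
\ell_i=\prod_{j\ne i}\frac{\tau_j}{\tau_j-\tau_i}.
$$

The sign of $\ell_i$ is $(-1)^i$. Lagrange interpolation gives $\sum_i\ell_if(\tau_i)=f(0)$ whenever $\deg f\le k$.

**Lemma B.1.** *Let $R$ have degree $k$, with $R(0)=1$, and write $R_i=R(\tau_i)$. A measure with positive masses $m_i$ at the $\tau_i$ satisfies (3) if and only if the zeros of $R$ strictly interlace the nodes and, up to a positive factor, $m_i=\tau_i\ell_i/R_i$.*

*With this normalization, let $\zeta_i=R_i\sqrt{m_i/\tau_i}$. Then $\zeta_i^2=R_i\ell_i$, and $\zeta$ is a unit normal to the hyperplane*

$$
\big\{(\sqrt{m_i\tau_i}\,h(\tau_i))_{i=0}^k:\ \deg h<k\big\}.
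$$

*Proof.* The vectors that annihilate all polynomials of degree less than $k$ on the nodes form a line. This line is spanned by $(\tau_i\ell_i)_i$. So (3) says that $m_iR_i=c\,\tau_i\ell_i$ for some $c$.

Since $R$ has only $k$ zeros, $c\neq0$. The signs of the $R_i$ therefore alternate, which forces interlacing. Then $R_0>0$, so $c>0$. The converse is immediate. Finally, $\sum_i\zeta_i^2=R(0)=1$, and orthogonality to the hyperplane is (3). ∎

When no $R_i$ equals $-1$, define

$$
\Theta=\sum_{i=0}^k\zeta_i^2\frac{R_i}{1+R_i}.
$$

**Lemma B.2.** *Let $k\ge3$ be odd, let $\kappa=1+8^{1/k}$, and let $R(\lambda)=\prod_{j=1}^k(1-\lambda/\theta_j)$ with all $\theta_j\in[1,\kappa]$. Then $R<1$ on $[1,\kappa]$.*

*In the setting of Lemma B.1, with nodes in $[1,\kappa]$, we also have $|R_i|<1$ for $i<k$. If moreover $R_k<-1$, then $\Theta>1/2$.*

*Proof.* Put $s=8^{1/k}>1$ and write $\lambda=1+sv$ with $v\in[0,1]$. If $\theta_j<\lambda$, then $|1-\lambda/\theta_j|\le sv$. Otherwise $|1-\lambda/\theta_j|\le1-\lambda/\kappa\le s(1-v)/2$. So if exactly $i$ zeros lie below $\lambda$,

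$$
|R(\lambda)|\le8\,v^i\Big(\frac{1-v}2\Big)^{k-i}.
$$

There are four cases.

- If $i=0$, all factors lie in $[0,1)$, so $0\le R<1$.
- If $i\ge2$ is even, then $0\le R\le4v^2(1-v)<1$.
- If $i\le k-2$ is odd, then $R\le0$ and $|R|\le2v(1-v)^2<1$.
- If $i=k$, then $R<0$.

This proves the first two claims.

Now suppose $\rho=-R_k>1$. Write $\tau_i=1+sv_i$ and $\bar v=v_{k-2}$. Since $k\ge3$, we have $0<\bar v<1$. Using $\rho^2/(\rho-1)\ge4$, the last term of $\Theta$ satisfies

$$
|\ell_k|\frac{\rho^2}{\rho-1}\ \ge\ 4\prod_{j<k}\frac{1+v_j}{s(1-v_j)}\ \ge\ \frac12\Big(\frac{1+\bar v}{1-\bar v}\Big)^2\ >\ \frac12+2\bar v. \tag{10}
$$

The negative terms of $\Theta$ are those with odd $i\le k-2$. For these, $|R_i|\le2v_i(1-v_i)^2$. The inequality $(1+2v)(1-v)^2\le1$ then gives $1-|R_i|\ge(1-v_i)^2$, so

$$
\frac{|R_i|}{1-|R_i|}\le2v_i\le2\bar v.
$$

Since $\|\zeta\|=1$, the negative terms sum to at least $-2\bar v$. Combining this with (10) gives $\Theta>1/2$. ∎

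### B.2 Proof of Theorem 3.1, part 1

For $k=1$, we have $T(z)=a(z)Lz$ with $a(z)=z^\top z/z^\top Lz$. The inverse is $x\mapsto L^{-1}x/a(L^{-1}x)$, and $J=a^d\det L>0$.

Let $k\ge2$. By enlarging the spectral interval, we may assume $\kappa=\kappa_k$. We claim that for every $z$ of grade greater than $k$,

$$
R_z<1\text{ on }[1,\kappa]\qquad\text{and}\qquad H\succ0. \tag{11}
$$

Write $R=R_z$. The matrix $H$ represents the quadratic form

$$
\mathcal H_m(h)=\int\lambda\,\frac{1+R}{1-R}\,h^2\,dm,\qquad\deg h<k,
$$

at $m=m_z$.

**Even $k$.** Every zero lies in $(1,2)$, so every factor of $R$ has modulus less than one on $[1,2]$. This gives (11).

**Odd $k$.** Lemma B.2 gives $R<1$. Keep $R$ fixed, and consider all nonnegative measures on the support of $m_z$ that satisfy (3). They form a pointed polyhedral cone defined by $k$ linear equations. Hence $m_z$ is a finite sum of such measures, each with at most $k+1$ atoms.

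A summand with at most $k$ atoms is supported on zeros of $R$, because the corresponding Vandermonde columns are independent. Its form is therefore nonnegative. Since $m_z$ has more than $k$ atoms, some summand has exactly $k+1$. It suffices to show that each such summand has a positive definite form.

In the notation of Lemma B.1, put $g_i=(1+R_i)/(1-R_i)$. We must show that $\sum_ig_i\xi_i^2>0$ for every nonzero $\xi\perp\zeta$. Lemma B.2 gives $g_i>0$ for $i<k$. Also $\sum_{i<k}g_i\xi_i^2>0$, because $\zeta_k\ne0$. This settles the case $g_k\ge0$.

If $g_k<0$, then $R_k<-1$, and Lemma B.2 gives

$$
\sum_{i\le k}\frac{\zeta_i^2}{g_i}=1-2\Theta<0.
$$

By Cauchy–Schwarz,

$$
\zeta_k^2\xi_k^2=\Big(\sum_{i<k}\zeta_i\xi_i\Big)^2\le\Big(\sum_{i<k}\frac{\zeta_i^2}{g_i}\Big)\sum_{i<k}g_i\xi_i^2<\frac{\zeta_k^2}{|g_k|}\sum_{i<k}g_i\xi_i^2.
$$

This proves (11).

**Global invertibility.** By (11), $T$ preserves the grade of every vector of grade greater than $k$. By (5), $J>0$ at these vectors. All other vectors are fixed by $T$.

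So a vector of grade at most $k$ is its own only preimage. A vector of larger grade is a regular value whose preimages all have $J>0$, and (9) shows that it has exactly one. A proper continuous bijection of $\mathbb R^d$ is a homeomorphism. Finally, either almost every vector has grade greater than $k$, or $T$ is the identity. ∎

### B.3 Proof of Theorem 3.1, part 2

It suffices to find a smooth point with $J<0$. The image of a small neighborhood of that point contains a regular value, which has at least three preimages by (9). By the inverse function theorem, the same holds for nearby values.

Take $L=\operatorname{diag}(\tau_0,\dots,\tau_k)$ with $\tau_0=1$ and $\tau_k=\kappa$, and let the distinct nodes $\tau_1,\dots,\tau_{k-1}$ tend to $1$.

**Even $k$.** At $z=(1,\dots,1,0)$, the zeros of $R$ are $\tau_0,\dots,\tau_{k-1}$, and $\Pi R(L)=0$. Hence

$$
J=1-R(\kappa)\longrightarrow1-(\kappa-1)^k<0.
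$$

**Odd $k\ge3$.** Choose $\theta_j\in(\tau_{j-1},\tau_j)$ for $1\le j<k$. Fix $\theta_k\in(1,\kappa)$ by

$$
(\kappa-1)^{k-1}(\kappa/\theta_k-1)=2,
$$

which is possible because $(\kappa-1)^k>8$. Let $R$ have these zeros and satisfy $R(0)=1$. Once $\tau_{k-1}<\theta_k$, Lemma B.1 shows that $R=R_z$ for $z_i=\sqrt{\tau_i\ell_i/R_i}$, and that $P=I-\zeta\zeta^\top$. By (8),

$$
J=(1-2\Theta)\prod_{i=0}^k(1+R_i).
$$

In the limit, $R_i\to0$ for $i<k$, while $R_k\to-2$ and $\ell_k\to-(\kappa-1)^{-k}$. Since $\|\zeta\|=1$, it follows that $\Theta\to4(\kappa-1)^{-k}$. Therefore

$$
J\longrightarrow8(\kappa-1)^{-k}-1<0.\qquad∎
$$

### B.4 Proof of Proposition 3.2

Let $x$ be a regular value with all eigen-coordinates nonzero. For a preimage $z$, write $R_z(\lambda)=1-\sum_{j<k}c_j\lambda^{j+1}$ and $R_i=R_z(\lambda_i)$. Then $R_i\ne1$ and $z_i=x_i/(1-R_i)$, so $c$ determines $z$. Condition (3) becomes

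$$
G_j(c):=\sum_i x_i^2\lambda_i^j\frac{R_i}{(1-R_i)^2}=0,\qquad0\le j<k.
$$

Differentiation gives $DG=-H$, which is nonsingular by (5). Clearing denominators gives $k$ polynomial equations of degree at most $2d$, of which $c$ is a nonsingular solution. By Bézout's theorem, there are at most $(2d)^k$ such solutions.

On the convex set where all $|R_i|<1$, we have $\nabla\Phi_x=-G$. The Hessian of $\Phi_x$ has entries

$$
\sum_i x_i^2\lambda_i^{j+l+1}\frac{1+R_i}{(1-R_i)^3}.
$$

It is positive definite there, so there is at most one critical point, and any critical point is the minimizer. ∎

## C PROOFS OF SECTION 4

### C.1 Proof of Theorem 4.2

The difficulty is that a small residual does not make $R_z(L)$ small: $R_z(\lambda_i)=r_i/z_i$ can be large when $z_i$ is small. We confine this effect to a short, deterministic list of coordinates.

Since $T$ is homogeneous, we may take $m=1$. We work in an eigenbasis and assume that $L$ has more than $k$ distinct eigenvalues, since otherwise $w=1$. Constants $C$, including those in $O(\cdot)$, are bounded by a fixed polynomial in $\beta$. Note that $t\ge2k$.

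**Step 1: exceptional coordinates.** Consider the functionals $h\mapsto h(\lambda_i)$ on polynomials of degree at most $k$. Among them, choose a basis of their span with maximal volume, indexed by $S_1$. By Cramer's rule, each functional is a combination of this basis with coefficients in $[-1,1]$.

Remove $S_1$ and repeat, until there are $2t$ disjoint blocks $S_j$ or no indices remain. Let $I_0$ be the union of the blocks and $I_1$ its complement. Then $|S_j|\le k+1$, $|I_0|\le2t^2$, and

$$
|h(\lambda_i)|\le\sum_{l\in S_j}|h(\lambda_l)|\qquad\text{for all }i\in I_1,\text{ all }j,\text{ and }\deg h\le k. \tag{12}
$$

Let $D_h$ be the diagonal matrix with entries $h(\lambda_i)$ on $I_1$ and zero on $I_0$. For diagonal $D$, define the norm $[D]=\|D\|_F+\sqrt t\,\|D\|$.

**Step 2: a typical set.** Put $s=1/(3(k+1)\sqrt\beta)$. We claim that there is a set $\mathcal A$ with $p(\mathcal A^c)\le2e^{-2t}$ such that each $a\in\mathcal A$ has the following properties, for all $h$ of degree at most $k$:

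- (a) $\|a\|\le C\sqrt{dt}$ and $\|(\nabla U(a))_{I_0}\|\le Ct$.
- (b) $\|D_h\nabla U(a)\|\le C[D_h]$ and $|\langle\nabla U(a),D_ha\rangle-\operatorname{tr}D_h|\le C\sqrt t\,[D_h]$.
- (c) $\|D_h\|_F\le C(\|D_ha\|+\sqrt t\,\|D_h\|)$.
- (d) If $I_1\ne\emptyset$, some block $S_j$ has $|a_l|\ge s$ for all $l\in S_j$.

Under Assumption 4.1, $I/\beta\preceq\mathbb E\,aa^\top\preceq I$ and $\mathbb E\,\nabla U\nabla U^\top=\mathbb E\nabla^2U\preceq\beta I$. The log-Sobolev inequality also gives the moment bound of Aida and Stroock (1994):

$$
\|f-\mathbb Ef\|_{L^t}\le C\sqrt t\,\big\|\,\|\nabla f\|\,\big\|_{L^t}. \tag{13}
$$

Fix a diagonal $D$. By (13), both $\|Da\|$ and $\|D\nabla U(a)\|$ have $L^t$-norm at most $C[D]$. Integration by parts gives $\mathbb E\langle\nabla U(a),Da\rangle=\operatorname{tr}D$. A second use of (13) then bounds the $L^t$-norms of

$$
\langle\nabla U(a),Da\rangle-\operatorname{tr}D\qquad\text{and}\qquad\langle a,Da\rangle-\mathbb E\langle a,Da\rangle \tag{14}
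$$

by $C\sqrt t\,[D]$. After enlarging $C$, Markov's inequality makes each of these bounds hold pointwise, outside a set of probability $e^{-10t}$.

Taking $D$ to be the identity and the coordinate projector onto $I_0$ gives (a). Next, $D\nabla U(a)$ and the quantities in (14) are linear in $D$. The unit sphere of $\{D_h:\deg h\le2k\}$ in the norm $[\cdot]$ has a $1/2$-net with at most $5^{2t}$ points. A union bound therefore extends their bounds to this whole space. The total failure probability so far is at most $e^{-2t}$, and we have (b).

For (c), apply the bound on the second quantity in (14) to $D_h^2=D_{h^2}$. Since $[D_h^2]\le\|D_h\|[D_h]$,

$$
\beta^{-1}\|D_h\|_F^2\le\|D_ha\|^2+C\sqrt t\,\|D_h\|\,[D_h].
$$

Young's inequality gives (c).

For (d), the conditional density of one coordinate given the others is at most $\sqrt{\beta/2\pi}$. So each block fails with probability at most $1/3$, conditionally on the previous blocks. All $2t$ blocks fail with probability at most $e^{-2t}$. This proves the claim.

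**Step 3: atypical points.** Let $\Omega=\mathcal A\cup T^{-1}\mathcal A$. The area formula and Proposition 3.2 give $\mathbb E\,|w|\mathbf 1_{\Omega^c}\le(2d)^kp(\mathcal A^c)$. By the definition of $t$,

$$
\mathbb E\,|w-1|\mathbf 1_{\Omega^c}\le\big((2d)^k+1\big)\,2e^{-2t}\le\delta/2. \tag{15}
$$

**Step 4: typical points.** Let $z\in\Omega$ have nonzero coordinates, and choose $a\in\{z,T(z)\}\cap\mathcal A$. Since $r\perp z$, we have $\|z\|\le\|a\|$. So (a) and the hypothesis of (7) give

$$
\|z-a\|\le\|r\|\le\eta:=c\,\delta/t^3,
$$

where $c=Cc_\beta$ can be made as small as needed.

Write $D=D_{R_z}$ and $R_i=R_z(\lambda_i)=r_i/z_i$. If $I_1$ is empty, then $D=0$. Otherwise $|z_l|\ge s/2$ on the block given by (d), and (12) applies. In both cases,

$$
\|D\|\le2\sqrt{k+1}\,\eta/s\le Ct^{3/2}\eta\le1/2.
$$

Also $\|Da\|\le\|Dz\|+\eta\le2\eta$, so (c) gives $[D]\le Ct^2\eta$.

Decompose $r=r_{I_0}+Da+D(z-a)$. Taylor's formula, together with (a) and (b), gives

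$$
\log w_0=\langle\nabla U(a),r\rangle+O(\eta^2)=\operatorname{tr}D+O(t^{5/2}\eta).
$$

On the other hand, $\log\det(I-D)=-\operatorname{tr}D+O(\|D\|_F^2)$. The traces cancel, and

$$
\big|\log\big(w_0\det(I-D)\big)\big|\le Ct^3\eta. \tag{16}
$$

By (8), $J=\det(I-D)\det(I+M)$, where

$$
M=2PD(I-D)^{-1}-(I-2P)\big(R_z(L)-D\big).
$$

The first term is a sum of $k$ matrices of rank at most one, each of norm at most $4\|D\|$. Since $I-2P$ is orthogonal, the second is a sum of such matrices with norms $|R_i|$, $i\in I_0$.

For matrices $M_j$ of rank at most one,

$$
\Big|\det\Big(I+\sum_jM_j\Big)-1\Big|\le\prod_j(1+\|M_j\|)-1.
$$

To see this, write $M_j=f_jg_j^\top$ and expand the determinant in principal minors of the matrix $(g_i^\top f_j)$. Bound each minor by the Cauchy–Binet formula and Hadamard's inequality.

Combining this with (16), we obtain, almost everywhere on $\Omega$,

$$
|w-1|\le e^{Ct^3\eta}\prod_{i\in I_0}\Big(1+\min\Big\{\frac{\eta}{|z_i|},\kappa^k\Big\}\Big)-1.
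$$

Given the other coordinates, each minimum has conditional expectation at most $C\eta\,(1+\log(\kappa^k/\eta))$, by the density bound in Step 2. The set $I_0$ is deterministic, so we can integrate out its coordinates one at a time. Since $1+\log(\kappa^k/\eta)\le5t+\log(1/c)$,

$$
\mathbb E\,|w-1|\mathbf 1_\Omega\le\exp\big(Cc\,(1+\log(1/c))\,\delta\big)-1\le\delta/2
$$

for a suitable $c$ that is inverse polynomial in $\beta$. Together with (15), this proves (7).

**Step 5: conditioning on data.** Let $Z(y)=\int q(y-Ax)p(x)\,dx$ be the density of $y$, and put

$$
\Gamma(y)=\frac1{Z(y)}\int q(y-AT(z))\,|w(z)-1|\,p(z)\,dz.
$$

By Tonelli's theorem, $\mathbb E_y\Gamma(y)=\mathbb E_p|w-1|\le\delta$. By (6), the normalizing constant $\int q(y-AT(z))|w(z)|p(z)\,dz$ of $\mu_y$ is at least $Z(y)$.

Both $\max(-w,0)$ and $\big||w|-1\big|$ are at most $|w-1|$. Therefore

$$
\mu_y(J<0)\le\Gamma(y),\qquad\|\mu_y-\nu_y\|_{\rm TV}\le\Gamma(y).
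$$

Finally, the stationary rejection rate of IMH with target $\mu$ and proposal $\nu$ is

$$
\|\mu\otimes\nu-\nu\otimes\mu\|_{\rm TV}\le2\|\mu-\nu\|_{\rm TV}. \tag{17}
$$

This completes the proof. ∎

### C.2 Proof of Theorem 4.3

Here constants may depend on the fixed parameters, and $z\sim p$ until the last step. For polynomials $f,h$, define

$$
\langle f,h\rangle=\sum_if(\lambda_i)h(\lambda_i),\qquad\langle f,h\rangle_z=\sum_iz_i^2f(\lambda_i)h(\lambda_i),\qquad|f|^2=\langle f,f\rangle.
$$

**Step 1: a deterministic polynomial.** Write $\lambda=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\phi$. The eigenvalues correspond to $\phi=2\pi i/d$, $0\le i<d$. When $2k<d$, the polynomials $\cos j\phi$, $0\le j\le k$, are orthogonal for $\langle\cdot,\cdot\rangle$. Thus

$$
R_*=\frac{\cos k\phi}{\cosh k\alpha}
$$

equals $1$ at $\lambda=0$ and is orthogonal to all polynomials of lower degree. Put $\omega^2=|R_*|^2=d/(2\cosh^2k\alpha)=d^{1-2\gamma+o(1)}$. The range of $\gamma$ gives

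$$
\omega\to\infty,\qquad\omega^2k/\sqrt d\to0,\qquad\|R_*(L)\|\to0.
$$

**Step 2: concentration.** Normalize the cosines to an orthonormal basis. Let $X$ be the Frobenius distance between the identity and the Gram matrix of $\langle\cdot,\cdot\rangle_z$ in this basis.

The basis functions are bounded by $\sqrt{2/d}$ on the spectrum. So each entry of the difference is a centered Gaussian quadratic form with variance at most $8/d$. Gaussian hypercontractivity and Minkowski's inequality give $\|X\|_{L^n}\le Cnk/\sqrt d$ for $n\ge2$. Expanding the exponential,

$$
\mathbb E\,e^{C'\omega^2X}\to1\qquad\text{for every fixed }C'. \tag{18}
$$

Write $R_z-R_*=\lambda h$ with $\deg h<k$. The two orthogonality relations give

$$
|h|^2\le\langle\lambda h,h\rangle=\langle R_z,h\rangle-\langle R_z,h\rangle_z\le X\,|R_z|\,|h|.
$$

Hence $|R_z-R_*|\le\kappa X|R_z|$. If $X\le1/(2\kappa)$, it follows that

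$$
|R_z-R_*|\le CX\omega,\qquad\big|\|r\|^2-\omega^2\big|+\big|\langle R_*,R_z\rangle_z-\omega^2\big|\le CX\omega^2. \tag{19}
$$

For larger $X$, the one-sided bound $\omega^2-\|r\|^2\le2\kappa X\omega^2$ is trivial. So $e^{\omega^2/2}w_0=e^{(\omega^2-\|r\|^2)/2}$ tends to one in probability and, by (18), is eventually bounded in $L^2(p)$. Therefore

$$
e^{\omega^2/2}w_0\to1\qquad\text{in }L^1(p). \tag{20}
$$

**Step 3: a separating statistic.** Let $Q(x)=x^\top R_*(L)x$. Under $p$, it has mean $\langle R_*,1\rangle=0$ and variance $2\omega^2$. By (19),

$$
Q(T(z))=Q(z)-2\langle R_*,R_z\rangle_z+r^\top R_*(L)r=-2\omega^2(1+o_P(1)).
$$

So the set $\mathcal E=\{Q<-\omega^2\}$ satisfies $p(\mathcal E)\to0$ and $p(T^{-1}\mathcal E)\to1$.

**Step 4: conditioning on data.** We have $\mathbb E\|Az\|^2=\|A\|_F^2=O(1)$. Moreover,

$$
\|Ar\|\le\|AR_*(L)z\|+\|A\|\,\|(R_z-R_*)(L)z\|\to0
$$

in probability. Indeed, the first term has second moment at most $\|A\|_F^2\|R_*(L)\|^2$. The second is at most $CX\omega$ when (19) holds.

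Thus $g(x)=e^{-\|y-Ax\|^2/2\sigma^2}$ is at most one, and both $\mathbb E_p\,g$ and $\mathbb E_p\,g\circ T$ are bounded away from zero. So $\pi(\cdot|y)$ and $\nu_y$ have uniformly bounded densities with respect to $p$.

It follows that $\pi(\mathcal E|y)\to0$, that $\nu_y(T^{-1}\mathcal E)\to1$, and that (20) holds in $L^1(\nu_y)$. The invariant law of Plain-IMH is proportional to $w_0\nu_y$, so its total variation distance from $\nu_y$ tends to zero. Claim 1 now follows from (17), and the set $\mathcal E$ gives claim 2. ∎
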